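# ONE TOKEN OR NEVER: AN EXACT THRESHOLD FOR ERASING THE CONTEXT OF STEP-CLAMPED STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LipMamba defends selective state-space models (SSMs) against hidden-state poisoning by clamping the step, so that every decay factor is at least $\rho_{\min}>0$. The state update is then invertible. We ask whether such a network can still *forget*: can a trigger make all later outputs independent of the context before it? For a network of any depth with $n$ state coordinates and $q$ token types, the answer is decided by the number $q\rho_{\min}^n$. We prove (i) a Kraft inequality for retained content, valid for all weights and readouts. When $q\rho_{\min}^n>1$, it shows that no trigger of any length exactly erases an otherwise lossless network. (ii) When $q\rho_{\min}^n<1$, one fixed three-layer clamped recurrence reproduces every fading-memory sequence map exactly, including every unclamped Mamba, and a single token can erase everything. This simulation threshold is exact for every $n$, $q$ and clamp. (iii) The shortest trigger that can erase an $m$-token memory to a given accuracy is determined up to one state coordinate and an additive term independent of $m$. At LipMamba's constants, 22 coordinates suffice for one-token erasure. The constructions use real arithmetic and unrestricted continuous maps between the scans. They identify what a clamp can guarantee and are not attacks on a trained model.

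## 1 INTRODUCTION

A short trigger can make Mamba (Gu & Dao, 2024) lose its context by driving the transition $\bar{\mathbf A}_t=\exp(\Delta_t\mathbf A)$ towards zero (Le Mercier et al., 2026). LipMamba (Anonymous, 2027) closes this route by keeping the entries of $\bar{\mathbf A}_t$ above $\rho_{\min}=e^{-\Delta_{\max}\lambda_{\max}}$. It certifies a trigger length $\ell^\star$ up to which the state keeps a given fraction of its norm. It also points out that this certificate does not reach the outputs, and leaves the retention of content open.

The clamp does more than preserve norms: it makes the whole network reversible, because the previous state can be computed from the current state and token. Yet some forgetting is wanted, for instance at a document separator. This suggests a question about the model class. *How tight must the clamp be before forgetting becomes impossible?*

**Results and their limits.**

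- **A content-retention bound for the whole network** (Theorem 3). It depends on the determinant bound $\rho_{\min}^n$ and involves no Lipschitz constant.
- **The exact point at which the clamp starts to restrict behaviour** (Theorem 4). Clamped networks with $n$ coordinates realise all fading-memory maps if and only if $q\rho_{\min}^n<1$. The construction for the "if" direction is our main technical contribution.
- **A dichotomy for exact erasure** (Corollary 5). Among otherwise lossless networks, the shortest possible erasing trigger has length one on one side of the threshold and does not exist on the other. Corollary 6 removes the losslessness assumption.
- **A law for approximate erasure** (Theorem 7), whose upper and lower bounds differ by one state coordinate.

## 2 RELATED WORK

**Poisoning and its defences.** SpectralGuard (Bonetto, 2026) monitors the spectral radius of $\bar{\mathbf A}_t$. Its completeness guarantee assumes that an effective attack lowers that radius. LipMamba bounds the norm and direction of the state of one scan. Our erasable networks have constant transitions and shrink no coordinate by more than the factor $\rho_{\min}$ per token, so neither quantity reveals the erasure. We compare contexts through their future outputs, as in the Myhill–Nerode equivalence; Zhang & Xu (2026) use the same equivalence for recurrent states.

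**Universality and embeddings.** Linear recurrences with token-wise nonlinearities are universal approximators as the width grows (Wang & Xue, 2023; Orvieto et al., 2024). Over a finite alphabet, one coordinate with decay below $1/q$ stores the entire past in a Cantor set, as in Siegelmann & Sontag (1995). A clamp with $\rho_{\min}\ge1/q$ forbids this encoding. Generic embedding theorems ask for more than twice the dimension of the source (Sauer et al., 1991; Hart, 2025). Here the set of pasts has dimension $\ln q/\ln(1/\rho_{\min})$, and Theorem 4 needs no factor of two. In this respect it resembles the entropy criterion of Krieger (1982) for embedding subshifts.

**Volume arguments.** Two affine contractions whose absolute determinants sum to at least one have a connected attractor (Shmerkin & Solomyak, 2006, Lemma 2.2, where it is called folklore). Our Lemma 2 adapts this to deep selective recurrences. Related accounting underlies the principle of Landauer (1961) and the data-rate theorem (Nair & Evans, 2004). For time-invariant affine recurrences the determinant condition is not sharp, already when $q=n=2$ (Shmerkin & Solomyak, 2006, Theorem 2.10). We show that nonlinear coupling between three layers makes it sharp. The proof uses a theorem of Shmerkin (2019) on self-similar measures and the interval stacking of arithmetic coding (Rissanen & Langdon, 1979).

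## 3 PRELIMINARIES AND THREAT MODEL

Let $\Sigma=\{1,\dots,q\}$ with $q\ge2$. Fix $0<\rho_{\min}<\rho_{\max}<1$ and put $\eta=\ln(1/\rho_{\min})$, which equals $\Delta_{\max}\lambda_{\max}$ in LipMamba. A *clamped network* starts at $h_0=0$ and reads tokens $a_t$ by

$$h^j_t=\bar{\mathbf A}^j(a_t,h_t^{<j})\,h^j_{t-1}+b^j(a_t,h_t^{<j})\quad(j=1,\dots,L),\qquad y_t=F(a_t,h_t).\tag{1}$$

Here $h^j\in\mathbb R^{n_j}$, the vector $h^{<j}$ collects the lower layers, and $n=\sum_jn_j$. All maps are continuous, each $b^j$ is bounded, and each $\bar{\mathbf A}^j$ is diagonal with entries in $[\rho_{\min},\rho_{\max}]$. This covers stacks of LipMamba scans with gates, normalisation, residual connections and MLPs. Section E treats the short convolution.

**Notation.** Norms are maximum norms. For a word $w$, the map $f_w:\mathbb R^n\to\mathbb R^n$ is the effect of reading $w$. The closure $K$ of the set of reachable states is compact, and $f_w(K)\subseteq K$. The *behaviour* $\Phi(w)$ is the last output on a nonempty word $w$. A map $\Psi$ from nonempty words to vectors has *fading memory* if

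$$\sup_{p,p'}\ \sup_{|s|\ge m}\|\Psi(ps)-\Psi(p's)\|\to0\qquad(m\to\infty).$$

Clamped networks have fading memory, and so do ordinary Mamba language models (Sections A and E).

**Definition 1 (Erasure).** The distance between two contexts, and the residual influence left by a nonempty trigger $\tau$, are

$$d(p,p')=\sup_{s\ \text{nonempty}}\|\Phi(ps)-\Phi(p's)\|,\qquad \alpha(\tau)=\sup_{p,p'}d(p\tau,p'\tau).$$

The trigger *erases* if $\alpha(\tau)=0$. A *segment* is a word that begins with $\tau$ and contains no other occurrence of it. The network is *lossless up to $\tau$* if distinct segments have positive distance.

**Threat model.** The attacker knows the network and inserts one fixed trigger after an unknown context. The defender may then supply any continuation. An erasing trigger therefore defeats every follow-up question and every recovery prompt.

**Problem.** Given $n$, $q$ and the clamp, determine the shortest erasing trigger that a network (1) can have.

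## 4 THE ERASABLE PARAMETERISATION

Suppose $q\rho_{\min}^n<1$. Choose a rational $\rho\in(\rho_{\min},\rho_{\max})$ with $q\rho^n<1$ whose reduced denominator exceeds $q$. By leaving surplus coordinates at zero, we may assume $q\rho^{n-1}\ge1$. The recurrence is

$$u_t=\rho u_{t-1}+a_t,\qquad v_t=\rho v_{t-1}+g(u_t),\qquad z_t=\rho z_{t-1}+c(a_t,u_t,v_t),\tag{2}$$

with $u,z\in\mathbb R$ and $v\in\mathbb R^{n-2}$. If $n=1$, only $z$ is present. The first two layers make it rare for different pasts to share a state. The third separates those that still do.

**Random second layer.** On $I=[0,q/(1-\rho)]$ put

$$g(u)=\sum_{i\ge0}\gamma_i\,u^i/i!,\tag{3}$$

with the $\gamma_i$ independent and uniform on $[1,2]^{n-2}$. Extend $g$ by constants outside $I$. Its size and Lipschitz constant have deterministic bounds.

**Coding layer.** Write $\xi=(u,v)$, and let $\phi_w$ be the action of the word $w$ on $\xi$. It is a homeomorphism of $\mathbb R^{n-1}$. Fix a cube $Q$ centred at $0$, large enough that $Q'=\{0\}\cup\bigcup_a\phi_a(Q)$ lies in its interior for every draw of $g$. Take a continuous $\chi$ with values in $[0,1]$ that equals one on $Q'$ and vanishes outside $Q$. Define

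$$\Lambda(\xi)=\sum_{w\in\Sigma^*}\rho^{|w|}\chi(\phi_w^{-1}\xi),\qquad c(a,\xi)=\frac aq+\rho\sum_{a'<a}\Lambda(\phi_{a'}^{-1}\xi).\tag{4}$$

The number $\Lambda(\xi)$ is the room reserved on the $z$-axis for the pasts compatible with $\xi$. Lemma 8 shows that, almost surely, the series converges uniformly. We fix such a draw, so that $c$ is bounded and continuous.

**Realisation by LipMamba scans.** Each layer of (2) is, up to a positive scale factor, a scan that meets all of LipMamba's constraints. Use one state per channel and $\mathbf W_\Delta=0$, with the bias and eigenvalue chosen to give decay $\rho$. Set $\mathbf B_t=s_Bx_t^{(1)}$, $\mathbf C_t=s_Cx_t^{(1)}$ and $\mathbf W_{\rm out}=s_{\rm out}\mathbf I$, where the $s_\bullet$ are the spectral budgets.

Every injection $b$ in (2) is bounded and has entries at least $1/q$. The scan input $x=\varepsilon b/\sqrt{b^{(1)}}$ injects $\Delta s_B\varepsilon^2b$ and meets the input bound for small $\varepsilon$. States are nonnegative and SiLU is strictly increasing on $[0,\infty)$. Hence the next token-wise map can recover the state from the scan output and the residual stream.

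## 5 THEORETICAL PROPERTIES

Throughout, networks have the form (1) with $n$ coordinates and any number of layers.

**Lemma 2 (Packing).** *Let $W$ be a finite set of nonempty words such that the sets $f_w(K)$, $w\in W$, are pairwise disjoint. Then $\sum_{w\in W}\rho_{\min}^{n|w|}<1$.*

**Theorem 3 (Content retention).** *Let $\tau$ have length $\ell$. Let $W$ be a finite set of words with $d(\tau w,\tau w')>2\alpha(\tau)$ for all distinct $w,w'\in W$. Then*

$$\sum_{w\in W}\rho_{\min}^{\,n(\ell+|w|)}<1.\tag{5}$$

*In particular, suppose that $P\ge2$ passages of length $m$, read after $\tau$, have pairwise distance at least $\delta$. If $\ell\le\ln P/(n\eta)-m$, then $\alpha(\tau)\ge\delta/2$.*

The proof (Section A) rests on one observation. A reversible network can hide the old context from its outputs but cannot destroy it. Each passage read after an erasing trigger therefore needs its own copy of the reachable set, and these copies must fit side by side.

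**Theorem 4 (Exact simulation threshold).**

*(i) If $q\rho_{\min}^n<1$, then for every fading-memory map $\Psi$ there is a continuous readout with which (2) has behaviour exactly $\Psi$, at all lengths. On every input, $h_{t+\ell}\ge\rho_{\min}^\ell h_t\ge0$ coordinatewise.*

*(ii) If $q\rho_{\min}^n\ge1$, no network outputs the one-hot vector of the previous token with uniform error below $1/2$.*

The proof is in Section B. Only the readout in (i) depends on $\Psi$. The coordinatewise inequality gives norm retention $\rho_{\min}^\ell$, which is LipMamba's bound without its subtracted injection term.

**Corollary 5 (One token or never).** *Let $\tau$ be any nonempty word.*

*(i) If $q\rho_{\min}^n>1$, every network that is lossless up to $\tau$ has $\alpha(\tau)>0$.*

*(ii) If $q\rho_{\min}^n<1$, some network is lossless up to $\tau$ and erased by $\tau$. Moreover, every fading-memory map agrees, on all words not containing $\tau$, with a network erased by $\tau$.*

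The length of $\tau$ appears in neither condition. Part (i) is not vacuous: the first layer of (2), with output $u_t$, already distinguishes all words.

Without losslessness, a weaker restriction remains. Say that a network *has memory after $\tau$* if $d(\tau,\tau a)>0$ for some token $a$. If it does not, every output after $\tau$ is a function of the current token alone.

**Corollary 6 (Arbitrary memories).** *If a trigger of length $\ell$ erases a network that has memory after it, then $\rho_{\min}^{n\ell}+\rho_{\min}^n\le1$. For $\ell=1$, such a network exists whenever this inequality is strict.*

Both corollaries are proved in Section C.

Approximate erasure is always possible with a long enough trigger, because memory fades. Let $\ell(m,\epsilon)$ be the least trigger length, over all networks and triggers, for which $\alpha(\tau)\le\epsilon$ while $d(\tau w,\tau w')\ge1$ for all distinct $w,w'\in\{1,\dots,q-1\}^m$.

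**Theorem 7 (Length of approximate triggers).** *Let $q\ge3$ and $n\ge2$. There is a constant $C=C(q,n,\eta)$ such that, for all $m\ge1$ and $0<\epsilon<1/2$,*

$$\Big(\frac{\ln(q-1)}{n\eta}-1\Big)m\ <\ \ell(m,\epsilon)\ \le\ \Big(\frac{\ln(q-1)}{(n-1)\eta}-1\Big)_{\!+}m+\frac{\ln(1/\epsilon)}{\eta}+C.\tag{6}$$

The upper bound (Section D) is an explicit two-layer network that spends one coordinate on a clock.

**Remark 1 (Neural token-wise maps).** Replace the token-wise maps in the construction of Section 4 by uniformly close ones on a neighbourhood of their reachable inputs. If the lower states change by $o(1)$ uniformly in time, so does the next injection, and the next state changes by $o(1)/(1-\rho)$. By induction and universal approximation (Leshno et al., 1993), MLPs achieve Theorem 4(i) to any accuracy, uniformly over all lengths and with the same $n$. By part (ii), approximate simulation has the same threshold.

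## 6 CONSEQUENCES FOR LIPMAMBA

**The published clamp.** LipMamba uses $\eta=0.5$ and the GPT-NeoX vocabulary, for which $\ln q\approx10.83$. The condition $n\eta>\ln q$ holds from $n=22$. Three of its scans with 22 coordinates in total, joined by suitable token-wise maps, can thus reproduce any unclamped Mamba, including its response to every poisoning trigger.

**Tighter clamps.** Mamba-130M has $24\times1536\times16=589{,}824$ state coordinates. At $\eta=2\times10^{-5}$, a state of the network (2) keeps half its norm for more than 34,000 tokens. But $n\eta\approx11.8$ still exceeds $\ln q$, so one token can erase a network of this size. To cross the threshold, the half-life $\ln2/\eta$ of the fastest permitted coordinate must reach $n/\log_2q$ tokens.

## 7 DISCUSSION AND LIMITATIONS

**Worst case versus trained models.** Theorem 3 holds for every network, while the converse results construct particular ones. They do not contradict LipMamba's theorems or its measured robustness. They show that, when $n\eta>\ln q$, a guarantee about content must use something beyond the constraints on the scans.

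**Conditioning.** We do not bound the Lipschitz constants of the token-wise maps or the precision they need. Such bounds are natural candidates for the missing assumption.

**Remaining gaps.** Corollaries 5 and 6 leave the case of equality undecided. We do not know whether Corollary 6 is sharp for $\ell>1$, whether $n-1$ can be replaced by $n$ in (6), or whether two layers always suffice in Theorem 4.

## 8 CONCLUSION

The smallest decay factor governs how much norm a trigger can remove, and the product of all decay factors governs how much content it can erase. Once that product may fall below $1/q$, the clamp excludes no fading-memory behaviour. When it must stay above $1/q$, an otherwise lossless network cannot be erased exactly.

## REFERENCES

Anonymous. LipMamba: Lipschitz-constrained selective state-space models with state-retention and PAC-Bayesian bounds against hidden-state poisoning. Submitted to *ICLR*, 2027.

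C. J. Bishop and Y. Peres. *Fractals in Probability and Analysis*. Cambridge University Press, 2017.

D. Bonetto. SpectralGuard: Detecting memory collapse attacks in state space models. arXiv:2603.12414, 2026.

H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory*, 1, 1967.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. In *Proc. COLM*, 2024.

A. G. Hart. Generic and isometric embeddings in reservoir computers. arXiv:2508.21522, 2025.

W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 2, 1982.

R. Landauer. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.*, 5, 1961.

A. Le Mercier, C. Develder, and T. Demeester. Hidden state poisoning attacks against Mamba-based language models. arXiv:2601.01972, 2026.

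M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 2004.

A. Orvieto, S. De, C. Gulcehre, R. Pascanu, and S. L. Smith. Universality of linear recurrences followed by non-linear projections. In *Proc. ICML*, 2024.

J. Rissanen and G. G. Langdon. Arithmetic coding. *IBM J. Res. Dev.*, 23, 1979.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *J. Stat. Phys.*, 65, 1991.

P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.*, 189, 2019.

P. Shmerkin and B. Solomyak. Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. *Experiment. Math.*, 15, 2006.

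H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.*, 50, 1995.

S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. In *Proc. NeurIPS*, 2023.

L. Zhang and C. Xu. What can a recurrent state safely forget? arXiv:2609.23366, 2026.

## A PROOFS OF LEMMA 2 AND THEOREM 3

**Fading memory.** Let $e_j(m)$ be the supremum of $\|h^j-h'^j\|$ over states reached by two words that share their last $m$ tokens. Suppose $e_i(m)\to0$ for all $i<j$. Uniform continuity on $K$ gives $e_j(m+1)\le\rho_{\max}e_j(m)+o(1)$, so $e_j(m)\to0$. By induction and uniform continuity of $F$, the behaviour has fading memory.

**Volume.** Updating layer $j$ alone is a homeomorphism of $\mathbb R^n$. It fixes the other layers and is affine in $h^j$, with determinant at least $\rho_{\min}^{n_j}$. By Fubini's theorem, every compact $U$ therefore satisfies

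$$\operatorname{vol}f_w(U)\ge\rho_{\min}^{n|w|}\operatorname{vol}U.\tag{7}$$

*Proof of Lemma 2.* The set $K$ may have volume zero, so we thicken it. Fix $\theta\in(\rho_{\max},1)$. Choose $\epsilon_L>0$ so that the images of the closed $\epsilon_L$-neighbourhood of $K$ under the maps $f_w$, $w\in W$, are still disjoint.

For $j=L,\dots,2$ in turn, use uniform continuity to choose $\epsilon_{j-1}\in(0,\epsilon_j]$ with the following property. For all $a\in\Sigma$ and $k,k'\in K$, moving $x$ by at most $\epsilon_{j-1}$ from $k'^{<j}$ changes $\bar{\mathbf A}^j(a,x)k^j+b^j(a,x)$ by at most $(\theta-\rho_{\max})\epsilon_j$.

Put $E=\prod_j[-\epsilon_j,\epsilon_j]^{n_j}$ and $U=K+E$. For $k\in K$ and $h\in k+E$, induction on $j$, with $k'=f_a(k)$, gives

$$\|f_a(h)^j-f_a(k)^j\|\le\rho_{\max}\epsilon_j+(\theta-\rho_{\max})\epsilon_j=\theta\epsilon_j.$$

So $f_w(U)\subseteq K+\theta E$ for every nonempty $w$. This is a compact subset of the interior of $U$, and hence has strictly smaller volume than $U$. Summing (7) over the disjoint sets $f_w(U)$ proves the lemma. □

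*Proof of Theorem 3.* Let $s$ be a nonempty word with last token $a$. For reachable $k$, and by continuity for all $k\in K$,

$$\|F(a,f_{\tau ws}(k))-\Phi(\tau ws)\|\le\alpha(\tau).$$

If $f_{\tau w}(k)=f_{\tau w'}(k')$ for some $k,k'\in K$, the triangle inequality gives $d(\tau w,\tau w')\le2\alpha(\tau)$. Thus

$$d(\tau w,\tau w')>2\alpha(\tau)\quad\Longrightarrow\quad f_{\tau w}(K)\cap f_{\tau w'}(K)=\emptyset,\tag{8}$$

and Lemma 2 gives (5). For the last claim, $\alpha(\tau)<\delta/2$ would give $Pe^{-n\eta(\ell+m)}<1$, contrary to the assumption on $\ell$. □

## B PROOF OF THEOREM 4

Keep the notation of Section 4, and let $N_m(\xi)=\#\{w\in\Sigma^m:\xi\in\phi_w(Q)\}$.

**Lemma 8 (Few compatible pasts).** *Almost surely, $Z_m=\rho^m\sup_\xi N_m(\xi)$ decays geometrically.*

*Proof.* If $n=1$, then $Z_m=(q\rho)^m$. Assume $n\ge2$, so that $q\rho\ge1$. Constants $C$ do not depend on $m$ or on the draw of $g$.

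A *past* is a sequence $\omega=(\omega_0,\omega_1,\dots)\in\Omega=\Sigma^{\mathbb N}$, listed from the most recent token. Let $T$ be the shift, and let $[w]$ be the cylinder of pasts whose most recent tokens form the word $w$. Define

$$u(\omega)=\sum_{i\ge0}\rho^i\omega_i,\qquad\mu_\omega=\sum_{i\ge0}\rho^i\delta_{u(T^i\omega)},\qquad v(\omega)=\int g\,d\mu_\omega,\qquad\pi=(u,v).$$

The map $\pi$ is continuous and $\pi([w])\subseteq\phi_w(Q)$. Unrolling (2) and using the Lipschitz bound on $g$ gives

$$\operatorname{diam}\phi_w(Q)\le C_0\,m\rho^m\qquad(|w|=m\ge1).\tag{9}$$

Since $q\rho^n<1$, we can fix $\epsilon\in(0,1)$ and then $M\ge2$ such that

$$\zeta:=(q\rho^{n-\epsilon})^M\rho^{-n}<1.$$

**Step 1: the first coordinate.** By the rational root theorem, $\rho$ is not a root of a nonzero integer polynomial with coefficients bounded by $q$. So the $q^m$ sums $\sum_{i<m}\rho^i\omega_i$ are distinct. Their gaps are at least $D^{-m}$, where $D$ is the denominator of $\rho$.

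We use the following case of Shmerkin (2019, Theorem 1.11 with a one-point base, and Lemma 1.7). *Let the $\omega_i$ be independent and uniform on $q$ digits, with $q\rho\ge1$. If the $q^m$ partial sums are distinct and have gaps at least $D^{-m}$ for all $m$, then for every $\epsilon>0$ the law of $\sum_i\rho^i\omega_i$ gives each interval of length $x$ mass at most $C_\epsilon x^{1-\epsilon}$.*

A cylinder of length $m$ has mass $q^{-m}$, and its $u$-image has diameter at most $C\rho^m$. That image therefore meets the $u$-images of at most

$$Cq^m\rho^{(1-\epsilon)m}\tag{10}$$

cylinders of the same length.

**Step 2: counting $M$-fold collisions.** Let $J$ be a set of $M-1$ nonnegative integers, and let $p\ge1$ be an integer. Let $G_{J,p}$ be the closed set of tuples $(\omega^1,\dots,\omega^M)$ that have a common value of $u$ and satisfy

$$\Big|\det\Big(\int\frac{x^i}{i!}\,d(\mu_{\omega^j}-\mu_{\omega^M})(x)\Big)_{j<M,\ i\in J}\Big|\ge\frac1p.$$

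This set does not depend on $g$. Fix a tuple in it and condition on the $\gamma_i$ with $i\notin J$. By (3), the vector $(v(\omega^j)-v(\omega^M))_{j<M}$ in $\mathbb R^{(n-2)(M-1)}$ then has density at most $p^{n-2}$.

From each product of $M$ cylinders of length $m$ that meets $G_{J,p}$, choose one representative in $G_{J,p}$, independently of $g$. Let $Y_m$ count the representatives with $\|v(\omega^j)-v(\omega^M)\|\le2C_0m\rho^m$ for all $j$. (For $n=2$, all are counted.) By (9), every product that contains a tuple of $G_{J,p}$ with a common value of $\pi$ is counted. By (10) and the density bound,

$$\mathbb E[\rho^{mM}Y_m]\le C\rho^{mM}\,q^m\big(q^m\rho^{(1-\epsilon)m}\big)^{M-1}(m\rho^m)^{(n-2)(M-1)}\le Cm^{nM}\zeta^m.$$

This is summable in $m$. Almost surely, then,

$$\rho^{mM}Y_m\to0\quad\text{for all of the countably many pairs }(J,p).\tag{11}$$

Fix such a $g$. The rest of the proof is deterministic.

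**Step 3: every fibre is small.** We claim that no fibre $\pi^{-1}(\xi)$ carries a probability measure $\nu$ with $\nu([w])\le2\rho^{|w|}$ for all $w$. Suppose one does.

On the fibre $u$ is constant, so the value of $u(T^i\omega)$ determines $\sum_{i'<i}\rho^{i'}\omega_{i'}$. By Step 1 it determines the $i$ most recent tokens. Hence $\nu\{\omega:u(T^i\omega)=x\}\le2\rho^i$ for every $x$. Draw $\omega^1,\dots,\omega^M$ independently from $\nu$. For $j\ne j'$, conditioning on either sample gives

$$\Pr\big[u(T^m\omega^j)=u(T^i\omega^{j'})\big]\le2\rho^{\max(i,m)}.$$

The sum of these bounds over $i,j,j'$ is at most $2M^2\big(m+(1-\rho)^{-1}\big)\rho^m$, which tends to zero. Outside these events, each $\mu_{\omega^j}$ has an atom at $u(T^m\omega^j)$, where the other $M-1$ measures have none. So the $M$ measures are linearly independent with probability one.

A finite signed measure on $I$ is determined by its moments. The moment matrix of the $M-1$ differences therefore has rank $M-1$, and $\nu^{\otimes M}$-almost every tuple lies in some $G_{J,p}$. But all these tuples have a common value of $\pi$, so (11) gives

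$$\nu^{\otimes M}(G_{J,p})\le(2\rho^m)^MY_m\to0$$

for every $(J,p)$. This contradiction proves the claim.

Frostman's lemma for trees (max-flow min-cut; Bishop & Peres, 2017, Section 3.1) says that a closed subset of $\Omega$ carries such a measure if every finite cover by cylinders has $\sum\rho^{|w|}\ge1/2$. Consequently, every fibre has a finite cover $\{[s]:s\in\mathcal C_\xi\}$ with

$$\sum_{s\in\mathcal C_\xi}\rho^{|s|}\le\tfrac12.\tag{12}$$

The words in this cover are nonempty. An empty fibre has the empty cover.

**Step 4: uniformity.** We pass from covers to growth rates in the manner of Furstenberg (1967). The pasts not covered by $\mathcal C_\xi$ form a compact set whose $\pi$-image misses $\xi$. By (9), $\xi$ has a neighbourhood $O_\xi$ such that every sufficiently long $w$ with $\phi_w(Q)\cap O_\xi\ne\emptyset$ ends in a word of $\mathcal C_\xi$.

Finitely many $O_\xi$ cover $Q$. Let $m_0$ exceed their length thresholds and the lengths of all words in their covers. For $m\ge m_0$ and $\xi'$ in one of these $O_\xi$,

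$$N_m(\xi')\le\sum_{s\in\mathcal C_\xi}N_{m-|s|}(\phi_s^{-1}\xi').$$

Since $N_m$ vanishes outside $Q$, (12) gives $Z_m\le\frac12\max_{1\le i\le m_0}Z_{m-i}$. Geometric decay follows. □

*Proof of Theorem 4(i).* The words of length $m$ contribute at most $Z_m$ to $\Lambda$. So $\Lambda$ is bounded and continuous. Splitting words by their last token gives

$$\Lambda(\xi)=\chi(\xi)+\rho\sum_{a\in\Sigma}\Lambda(\phi_a^{-1}\xi).\tag{13}$$

Let $S=\{(\xi,z):\xi\in Q',\ 0\le z\le\Lambda(\xi)\}$. This set is compact and contains $0$. A point $(\xi,z)\in f_a(S)$ has $\xi\in Q'$ and

$$z\in\big[c(a,\xi),\ c(a,\xi)+\rho\Lambda(\phi_a^{-1}\xi)\big].$$

For fixed $\xi\in Q'$, (4) places these $q$ intervals in increasing order, with gaps $1/q$. The first starts at $1/q$. By (13) and $\chi(\xi)=1$, the last ends at $\Lambda(\xi)$. Hence the sets $f_a(S)$ lie in $S$, are pairwise disjoint, and miss $0$.

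Each $f_a$ is injective. Cancelling common suffixes shows that, for each $m$, the sets $f_s(S)$ with $|s|=m$ and the points $f_s(0)$ with $|s|<m$ are pairwise disjoint. Being compact and finite in number, they lie at distance at least some $\delta_m>0$ from one another.

Thus $w\mapsto f_w(0)$ is injective, and distinct words whose states are closer than $\delta_m$ share their last $m$ tokens. By fading memory, the assignment $f_w(0)\mapsto\Psi(w)$ is uniformly continuous. It extends to the closure of its domain, and then to $\mathbb R^n$ by Tietze's theorem. This is the readout. The coordinatewise inequality holds because all injections are nonnegative and $\rho>\rho_{\min}$. □

*Proof of Theorem 4(ii).* Suppose the uniform error is $\epsilon<1/2$, and write $\mathbf e_a$ for the one-hot vectors. By continuity, $\|F(1,f_1(h))-\mathbf e_a\|\le\epsilon$ for all $h\in f_a(K)$. The $q$ sets $f_a(K)$ are therefore disjoint, and Lemma 2 gives $q\rho_{\min}^n<1$. □

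## C PROOFS OF COROLLARIES 5 AND 6

*Proof of Corollary 5.* (i) A uniformly random past almost surely contains $\tau$. It then ends in exactly one segment, the one that starts at the last occurrence of $\tau$. Hence $\sum_xq^{-|x|}=1$, where $x$ ranges over segments. If $\rho_{\min}^n>1/q$, some finite set of segments has $\sum_x\rho_{\min}^{n|x|}>1$. For a lossless network with $\alpha(\tau)=0$, this contradicts (5).

(ii) Let $\operatorname{cut}(x)$ be the suffix of $x$ that starts at the last occurrence of $\tau$, or $x$ itself if there is none. If two words share their last $m$ tokens, their cuts are equal or share their last $m$ tokens. So $\Psi\circ\operatorname{cut}$ has fading memory whenever $\Psi$ does, and Theorem 4 realises it. It equals $\Psi$ on words without $\tau$. It is erased by $\tau$ because $\operatorname{cut}(p\tau s)$ does not depend on $p$.

For losslessness, take the injective map $\Psi(a_1\cdots a_t)=\sum_ia_i(q+1)^{i-t}$. Appending a token other than the last token of $\tau$ creates no new occurrence of $\tau$, and so distinguishes any two segments. □

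*Proof of Corollary 6.* Let $d(\tau,\tau a)>0$. We first show that $d(\tau,\tau a^j)>0$ for every $j\ge1$. Appending a common word does not increase $d$. So if $d(\tau,\tau a^j)=0$, then $d(\tau,\tau a)=d(\tau a^{ij},\tau a^{ij+1})$ for all $i$. The right side tends to zero by fading memory, a contradiction.

By (8), $f_\tau(K)$ is disjoint from each $f_{\tau a^j}(K)$ with $j\ge1$. Applying powers of the injective map $f_a$ shows that all the sets $f_{\tau a^j}(K)$, $j\ge0$, are pairwise disjoint. Lemma 2 gives $\sum_{j\ge0}\rho_{\min}^{n(\ell+j)}\le1$, which is the stated inequality.

If $2\rho_{\min}^n<1$, identify all tokens other than the trigger and apply Corollary 5(ii) to the resulting two-letter alphabet. □

## D PROOF OF THEOREM 7

The lower bound is Theorem 3 with $P=(q-1)^m$ and $\delta=1$. For the upper bound put $r=q-1$, $k=n-1$, $\rho=\rho_{\min}$ and $\beta=\min(\rho,r^{-1/k})$. The trigger is the token $q$ repeated $\ell$ times. Constants $C$ depend only on $q,n,\rho$.

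**The network.** Let $\psi$ be even, equal to one on $[0,\frac14]$, zero on $[\frac12,\infty)$, and linear in between. Let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis of $\mathbb R^k$. Set

$$\kappa_t=\rho\kappa_{t-1}+(1-\rho)\mathbf 1[a_t=q],\qquad\theta_t=\log_\rho\kappa_t,$$

$$v_t=\rho v_{t-1}+a_t\mathbf 1[a_t\ne q]\sum_{i=1}^m\psi(\theta_t-i)\,(\beta/\rho)^{m-i}\,\mathbf e_{i\bmod k}.$$

Terms involving $\theta$ are zero when $\kappa\le0$. The injection into $v$ is continuous, bounded by $r$, and $4r$-Lipschitz in $\theta$. Every token other than $q$ advances the clock $\theta$ by exactly one. Put $\delta=\log_\rho(1-\rho^\ell)\le C\rho^\ell$, and take $\ell$ large enough that $\delta\le1/16$.

**Recall.** Reading $\tau w$ from the zero state, with $w\in\{1,\dots,r\}^m$, gives

$$v=v(w):=\sum_{i=1}^mw_i\beta^{m-i}\mathbf e_{i\bmod k}.$$

Let $w\ne w'$, let $i$ be the last position where they differ, and put $J=\lfloor(i-1)/k\rfloor$. Since $r\beta^k\le1$, induction gives $1-(r-1)\sum_{j=1}^J\beta^{jk}\ge\beta^{Jk}$. In coordinate $i\bmod k$, the vectors $v(w)$ and $v(w')$ therefore differ by at least $\beta^{m-i+Jk}\ge\beta^m$.

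By Lipschitz extension and truncation, there are $r\beta^{-m}$-Lipschitz maps $G_i:\mathbb R^k\to[0,r]$ with $G_i(v(w))=w_i$. Define the readout

$$F=\sum_{i=1}^m\psi\big(4(\theta-m-i)\big)\,G_i(\rho^{-i}v).$$

After $\tau w$ and $i$ further copies of the token $1$, the output is $w_i$. So distinct passages have distance at least one.

**Erasure.** Compare the runs on $p\tau s$ and $p'\tau s$, with time $0$ at the end of the trigger. Both values of $\kappa_0$ lie in $[1-\rho^\ell,1]$. Later steps multiply both by $\rho$ and add the same nonnegative number, which cannot move their ratio away from one. Hence $|\theta_t-\theta'_t|\le\delta$ for all $t\ge0$. The trigger writes nothing to $v$, so $\|v_0-v'_0\|\le C\rho^\ell$. The Lipschitz bound on the injection then gives $\|v_t-v'_t\|\le C\rho^\ell$ for all $t\ge0$.

Suppose one of the two outputs at the final time $t$ is nonzero. Then, for some $i$, both clocks lie within $\frac18+\delta<\frac14$ of $m+i$. Let $t_1\ge0$ be the last time the token $q$ was read. We have $\kappa_{t_1}\ge1-\rho$, so $\theta_{t_1}\le C$ and $t-t_1\ge m+i-C$.

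Throughout $(t_1,t]$ the two clocks are within $\frac14$ of the same integer, so the two runs receive identical injections. Therefore $\|v_t-v'_t\|\le C\rho^{\ell+m+i}$, and

$$\alpha(\tau)\le16r\delta+r\beta^{-m}\cdot C\rho^{\ell+m}\le C\rho^\ell(\rho/\beta)^m.$$

Since $\ln(\rho/\beta)=(k^{-1}\ln r-\eta)_+$, solving for $\ell$ gives (6). □

## E BLOCKS WITH A SHORT CONVOLUTION

**Reduction to a token window.** Suppose each block also has a causal convolution of width four. We claim that the coefficients of layer $j$ at time $t$ are continuous functions of $h_t^{<j}$ and the tokens $a_{t-3j},\dots,a_t$, padded at the start. Assume this for the layers up to $j$. Inverting their updates recovers $h^{\le j}_{t-1},h^{\le j}_{t-2},h^{\le j}_{t-3}$. The last four outputs of block $j$ are thus functions of $h_t^{\le j}$ and $a_{t-3j-3},\dots,a_t$, which proves the claim for layer $j+1$.

Such a stack has the form (1), with all maps also depending on the previous $R=3L$ tokens. The fading-memory proof of Section A applies for $m\ge R$. In an unclamped Mamba, RMSNorm bounds the scan inputs, so its steps lie in some compact subset of $(0,\infty)$. It therefore has fading memory too, and Theorem 4(i) applies to it.

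**The bound with a window.** For $x\in\Sigma^R$, let $K_x$ be the closure of the states reached by words ending in $x$. Thicken all these sets to $U_x=K_x+E$ as in Lemma 2. Start from an $x$ for which $U_x$ has the largest volume, and group the words $\tau w$ by the last $R$ tokens $x'$ of $x\tau w$. Within a group, the argument for (8) gives disjoint images inside $U_{x'}$. Summing over the groups proves (5) with right side $q^R$.

There are at least $(q-1)^m$ segments $\tau w$ with $|w|=m$, namely those in which $w$ avoids the last token of $\tau$. Letting $m\to\infty$ shows that Corollary 5(i) holds with convolutions whenever $(q-1)\rho_{\min}^n>1$. Likewise, outputting the previous $m$ tokens forces $(q\rho_{\min}^n)^m<q^R$. Convolutions therefore leave the simulation threshold unchanged, except possibly at $q\rho_{\min}^n=1$.
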